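# Hierarchical Federated Learning: The Optimal Trade-off Between User Mobility, Data Heterogeneity, and Cloud Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analyses of particular hierarchical federated learning algorithms disagree on whether user mobility helps or hurts. We determine what the best algorithm can achieve on smooth non-convex losses when users move as Markov chains and lose their updates at handovers. Consider $N$ users with staying probability $p$ and gradient divergence $\zeta$, and $\tau_{\mathrm c}$ edge aggregations per cloud aggregation. Let $\kappa=L\Delta/\varepsilon^2$ be the cost of reaching an $\varepsilon$-stationary point by gradient descent. On every fixed cell layout, under explicit size conditions, the optimal number of cloud aggregations has order**

$$1+\frac{\kappa}{\tau_{\mathrm c}}+\frac{\kappa}{1+\sqrt H+H\varepsilon/\zeta},\qquad H=N\tau_{\mathrm c}\,p(1-p).$$

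**For $p\ge1/2$, we also find the dependence on the number of cells, up to constants on rings and up to a logarithm on grids. The lower bound covers all randomized first-order algorithms, although user locations are uniform and independent of the data. The upper bound extracts exactly independent samples from the users' correlated visits to one server.**

## I. Introduction

Federated learning (FL) trains a model on data that stay with the users [2]. Hierarchical FL (HFL) places edge servers between the users and the cloud, so that frequent local aggregations can replace expensive global ones [3], [4]. Its value is therefore measured by the number of cloud aggregations it saves.

Mobility affects this saving in two ways. A user who changes cells fails to deliver its update [5]. Dong, Yang, Feng, and Sun [1] showed that this multiplies a heterogeneity term in the convergence bound of hierarchical averaging by $1/p-1$. On the other hand, moving users even out an initial imbalance between the cells [6]. Both findings are upper bounds for specific algorithms. Together they suggest that, once users are uniformly mixed, mobility has only costs.

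We show that this is false for optimal algorithms. A long training run uses up the randomness of the user placement, and mobility has to replace it. The rate of replacement determines the saving. Our contributions are as follows.

1) We prove a lower bound on the number of cloud aggregations for every symmetric mobility chain. Its main tool merges any $W$ hard instances into one, at an additive cost of $\log W$ gradient steps and with bounded heterogeneity.
2) We give an algorithm that needs neither mixing between aggregations nor similarity between the cells' losses.
3) We show that the two bounds match in $N$, $p$, $\tau_{\mathrm c}$, $\zeta$, and $\varepsilon$, apart from a logarithm in one regime. This identifies when mobility starts to help, and when connectivity loss and heterogeneity necessarily multiply.

### A. Related Works

*1) Federated Learning with Non-IID Data:* Upward and downward divergences and random grouping are analyzed in [4]. Communication lower bounds are known for worst-case data allocation [8], and for non-convex problems with full or independent participation [11]. As noted in [8], its bounds do not apply to random allocation. Random allocation is studied for static, strongly convex problems in [9], [10]. The lower bound in [9] superposes many hard instances so that one fits the realized allocation, and we borrow this idea. A direct superposition costs only a logarithm under linear convergence, but it costs polynomially in the number of instances for non-convex stationarity.

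*2) Federated Learning with Mobile Users:* Harmful effects of mobility are analyzed in [1], [5], and helpful ones in [6], [7]. The step sizes allowed in [1], [4] cannot certify fewer than order $\kappa$ cloud aggregations. Hitting times govern optimization along a single Markov chain in [12]. We know of no published algorithm-independent lower bound for the mobile HFL model of [1].

*3) Techniques:* We use zero-chains and bounded-norm queries [13], noise confined to the front of a chain [14], and direct sums over user groups [15]. We also use hidden coordinates for partially ordered queries [16] and smoothing of maxima [17]. Our algorithm applies the SARAH/SPIDER estimator [15], [18], [19] to samples obtained by thinning [20].

## II. System Model

### A. Network Setup

There are one cloud server, $M\ge2$ edge servers, and $N$ users. User $z$ holds a differentiable loss $F_z:\mathbb R^d\to\mathbb R$. The goal is a point $\hat w$ with $\|\nabla f(\hat w)\|\le\varepsilon$, where

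$$f(w)=\frac1N\sum_{z=1}^N F_z(w).$$

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants unless stated otherwise.

### B. Federated Model Training

Training lasts $C$ cloud intervals, each consisting of $\tau_{\mathrm c}$ edge intervals. We keep the communication pattern of [1] and allow arbitrary randomized computation.

*1) Broadcast:* At the start of an edge interval, each edge server sends arbitrary messages to the users in its cell.

*2) Local Updates:* Each user makes $J$ adaptive queries for the value and gradient of its loss. The number $J$ is arbitrary but independent of $d$. Users keep no state between edge intervals.

*3) Edge Aggregation:* A user who is still in the same cell *participates*: it returns an arbitrary message. The work of the other users is lost, and we disregard their queries.

*4) Cloud Aggregation:* After each cloud interval, the servers share everything they know. After the last one, the cloud outputs $\hat w$.

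The servers know the problem parameters, the mobility law, and the identities of their users.

### C. User Mobility Model

Let $m_z^t$ be the cell of user $z$ at the start of edge interval $t$. The sequences $(m_z^t)_{t\ge0}$ are independent stationary Markov chains, drawn after the losses are fixed. Their transition matrix $P$ is symmetric and irreducible, with all diagonal entries equal to $p\in(0,1)$. Thus each $m_z^t$ is uniform, and $z$ participates in interval $t$ exactly when $m_z^{t+1}=m_z^t$.

Two quantities describe the geometry. The *hitting time* $t_{\rm hit}$ is the largest expected time to reach cell 1 from another cell. The *crossing rate* is

$$\phi=\min_\psi\ \mathbb E\big(\psi(m_z^1)-\psi(m_z^0)\big)^2, \tag{1}$$

where $\psi:[M]\to[-1,1]$ equals $1$ on at least a quarter of the cells and $-1$ on at least a quarter.

### D. Illustration of the Impact of Mobile Users

Write $q\prec q'$ if query $q$ can influence query $q'$. This means that $q$ is made in an earlier cloud interval, or in an earlier edge interval at the same server, or earlier by the same user in the same edge interval. This partial order depends only on the trajectories.

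A *relay* of length $n$ is a sequence $(O_1,\dots,O_n)$ of sets of users. It is *completed* if there are queries $q_1\prec\dots\prec q_n$ with $q_i$ made by a user in $O_i$.

A relay that alternates between users on opposite sides of the network advances once per cloud interval. The losses are fixed before the trajectories, so they cannot be built around this one relay. They can, however, contain all candidate relays. The price is the logarithm of the number of candidates, which grows only as fast as users cross the network.

## III. Convergence Analysis

We use the following assumptions.

**Assumption 1** (Mean-Square Lipschitz Gradient): *For all $w,w'$,*
$$\frac1N\sum_z\|\nabla F_z(w)-\nabla F_z(w')\|^2\le L^2\|w-w'\|^2.$$

**Assumption 2** (Bounded Gap): $f(0)-\inf f\le\Delta$.

**Assumption 3** (Bounded Divergence): *For all $w$,*
$$\frac1N\sum_z\|\nabla F_z(w)-\nabla f(w)\|^2\le\zeta^2.$$

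The last average is the sum of the upward and downward divergences [4]. Let $C^*$ be the least $C\ge1$ for which some algorithm reaches the goal with probability at least $1/2$, for every $d$ and all losses satisfying these assumptions. Put

$$\kappa=L\Delta/\varepsilon^2,\qquad \Lambda=\lceil64\ln(40\kappa)\rceil .$$

We start with the main construction: a single instance that forces every relay in a family to be completed.

**Lemma 1:** *There are absolute constants $\ell,\gamma>0$ with the following property. Let $Z$ be a nonempty set of users. Let $\Omega$ be a nonempty family of relays of length $n$, all of whose sets satisfy $O_i\subseteq Z$ and $|O_i|\ge|Z|/16$. Given any bound on the number of queries, there are random functions $g_0$ and $(g_z)_{z\in Z}$, with $\bar g=|Z|^{-1}\sum_{z\in Z}g_z$, such that:*

*(a) All have $\ell$-Lipschitz gradients, $\|\nabla g_z-\nabla g_0\|\le\ell$ everywhere, and*
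$$\bar g(0)-\inf\bar g\le\ell\,(n+\log_2|\Omega|).$$

*(b) Suppose a query by $z$ returns the value and gradient of $g_0$ and, if $z\in Z$, of $g_z$. Fix trajectories for which some relay in $\Omega$ is not completed. Then the output of any algorithm has $\|\nabla\bar g\|\ge\gamma$ with probability at least $0.95$.*

*Proof:* See Appendix A. ∎

Next, we give independent copies of this instance to disjoint groups of users. Smaller groups need smaller families $\Omega$ but create more heterogeneity.

**Lemma 2:** *Let $c_*=8\ell/\gamma$, and let $s$ be an integer with $c_*^2N\varepsilon^2/\zeta^2\le s\le N$. Suppose every set $Z$ of $s$ users has a family $\Omega$ as in Lemma 1, of length $n$ and size at most $W$. Suppose also that, for each $Z$, with probability at least $0.95$ some relay of its family is not completed in $C^*$ cloud intervals. Then*

$$\kappa\lesssim\sqrt{N/s}\,(n+\log_2W).$$

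*Proof:* See Appendix B. ∎

The following lemma supplies relays that are not completed.

**Lemma 3:** *Let $\psi$ attain (1). For $T\ge1$, a user has $\psi(m_z^t)>0$ for all $0\le t\le T$ with probability at least $1/4-13T\phi$. The same holds for $-\psi$.*

*Proof:* See Appendix C. ∎

We turn to the upper bound. The users in a cell are correlated with the current model, so their gradients are biased. The next lemma removes this bias exactly. Divide time into *frames* of three edge intervals, and put

$$\lambda=(t_{\rm hit}+M/p)^{-1}.$$

**Lemma 4:** *At the end of each frame, server 1 can mark some of the users who participated there during the frame, so that the marks are independent Bernoulli$(\lambda)$ variables over all users and frames.*

*Proof:* See Appendix D. ∎

Fix an integer $G\ge1$ and let $h=\lceil G/(N\lambda)\rceil$. Starting from $w_0=0$, run $\lceil32\kappa/G\rceil$ epochs, each of $G$ steps $w_{k+1}=w_k-v_k/(2L)$. The first $v_k$ of an epoch is its *anchor*. For each other step, server 1 broadcasts $w_k,w_{k-1}$ during $h$ new frames and sets

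$$v_k=v_{k-1}+\frac1{N\lambda h}\sum_{\text{marks }z}\big(\nabla F_z(w_k)-\nabla F_z(w_{k-1})\big). \tag{2}$$

Marks are counted with multiplicity. An *exact* anchor is $\nabla f(w_k)$. A *sampled* anchor is $(N\lambda hG)^{-1}\sum_{\text{marks }z}\nabla F_z(w_k)$, collected over $hG$ new frames.

**Lemma 5:** *Suppose the anchors are exact, or they are sampled and $G\ge4\zeta/\varepsilon\ge4$. Then a uniformly chosen iterate has $\|\nabla f\|\le\varepsilon$ with probability at least $3/4$.*

*Proof:* See Appendix E. ∎

To state the main result, define

$$H_+=N\tau_{\mathrm c}\min\{\phi,p\},\qquad H_-=\frac{N\tau_{\mathrm c}}{t_{\rm hit}+M/p},$$

$$S_\theta(H)=\min\Big\{\tau_{\mathrm c},\ 1+\sqrt H+H\Big(\frac\varepsilon\zeta+\sqrt{\frac\theta N}\Big)\Big\}.$$

**Theorem 1:** *There is an absolute constant $c_0\ge1$ such that, if $\kappa\ge c_0N$, $\zeta\ge c_0\varepsilon$, and $\min\{N,p\tau_{\mathrm c}\}\ge\Lambda$, then*

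$$1+\frac{\kappa}{S_\Lambda(H_+)}\ \lesssim\ C^*\ \lesssim\ 1+\frac{\kappa}{S_{1/\Lambda}(H_-)}. \tag{3}$$

*Proof:* See Appendix F. ∎

**Remark 1:** *The conditions describe a long training run, heterogeneity above the target accuracy, and cloud intervals in which every user is likely to be heard. We always have $S_\Lambda(H)\le\Lambda S_{1/\Lambda}(H)$. The term containing $\theta$ can be dropped if $H\le N/\Lambda$ or $\zeta^2/\varepsilon^2\le N/\Lambda$.*

**Remark 2:** *In [1], every $F_z$ is $L$-smooth, which is stronger than Assumption 1. Our upper bound then applies unchanged. Our instances with $s=N$ satisfy this stronger condition and give $C^*\gtrsim\kappa/(1+H_+)$.*

## IV. Case Studies

This section evaluates Theorem 1 on concrete networks. Write $P=pI+(1-p)P_0$, where the *layout* $P_0$ describes where a departing user goes. Then $\phi=(1-p)\phi_0$ and $t_{\rm hit}=t_0/(1-p)$, where $\phi_0,t_0>0$ depend only on $P_0$.

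*1) Any Fixed Layout:* With constants depending only on $P_0$, both $H_+$ and $H_-$ have the order of $H=N\tau_{\mathrm c}p(1-p)$. Under the conditions of Theorem 1, if $\min\{H,\zeta^2/\varepsilon^2\}\le N/\Lambda$, then

$$C^*\asymp1+\frac\kappa{\tau_{\mathrm c}}+\frac{\kappa}{1+\sqrt H+H\varepsilon/\zeta}. \tag{4}$$

Otherwise (3) still determines $C^*$ within a factor of order $\Lambda$. The last term of (4) has three regimes.

| Regime | Last term of (4) | Interpretation |
|---|---|---|
| $H\le1$ | $\kappa$ | Edge aggregation saves only a constant factor. |
| $1\le H\le\zeta^2/\varepsilon^2$ | $\kappa/\sqrt H$ | Mobility helps, and the value of $\zeta$ is irrelevant. |
| $H\ge\zeta^2/\varepsilon^2$ | $\dfrac{\kappa\,\zeta}{\varepsilon N\tau_{\mathrm c}\,p(1-p)}$ | Heterogeneity and the mobility factor multiply. |

The first regime occurs even though the expected upward divergence at each fixed model is at most $\zeta^2M/N$. The third shows that a product of heterogeneity and $1/p$, as found in [1] for one algorithm, is unavoidable. For $p\le1/2$, however, it exceeds $\kappa/\tau_{\mathrm c}$ only when the expected number of participants, $Np$, falls below order $\zeta/\varepsilon$.

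*2) A Ring of Cells:* For nearest-neighbor moves on a cycle, $t_0\le M^2/4$, and a piecewise linear $\psi$ gives $\phi_0\lesssim M^{-2}$. For $p\ge1/M$, (4) therefore holds with absolute constants and

$$H=N\tau_{\mathrm c}(1-p)/M^2 .$$

Thus order $M^2$ handovers per cloud interval are needed before edge aggregation saves more than a constant factor.

*3) A Grid of Cells:* On the $\sqrt M\times\sqrt M$ torus, $t_0\lesssim M\log M$ [22, Ch. 10], and a piecewise linear function of one coordinate gives $\phi_0\lesssim1/M$. For $p\ge1/2$, (4) holds with $H=N\tau_{\mathrm c}(1-p)/M$, up to a factor of order $\log M$.

## V. Conclusion

We characterized the number of cloud aggregations required by non-convex HFL with mobile users. On a fixed layout, the benefit of mobility and its connectivity loss combine into the single quantity $N\tau_{\mathrm c}p(1-p)$. The level of heterogeneity matters only once this quantity exceeds $\zeta^2/\varepsilon^2$.

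The result has limits. The hard instances can have doubly exponential dimension, so better rates may be possible in moderate dimension. The dependence on $M$ is unresolved for highly connected layouts. We have not shown that the term $\sqrt H$ is sharp when every loss is individually smooth. Users who carry models between cells, as in [6], fall outside our model.

## Appendix A: Proof of Lemma 1

The coordinates of the instance are indexed by sets of links of the relays, and are arranged in levels. The weight of each link doubles from one level to the next. A single missing link therefore eventually affects half of a level.

*1) Links and levels.* A *link* is a pair $e=(\omega,i)\in\mathcal A=\Omega\times[n]$. Its *owners* form the $i$-th set of $\omega$. Its predecessor and successor are $(\omega,i-1)$ and $(\omega,i+1)$, when these exist.

For $X\subseteq\mathcal A$, let $X^z$ consist of $X$ and all links owned by $z$ that have no predecessor or have their predecessor in $X$. The index $z=0$ denotes a user who owns nothing.

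Put $\delta=2^{-30}$, $r=13$, and $K=32n+\lceil\log_2|\Omega|\rceil$. For $0\le l\le K$, let

$$\nu_l(\omega,i)=\min\{1/2,\ 2^{l-32i}/|\Omega|\}.$$

Let $\mu_l$ be the law of a random set $R\subseteq\mathcal A$ containing each link $e$ independently with probability $\nu_l(e)$. Write $\mathbb E_l$ for its expectation. Then $\nu_K\equiv1/2$ and $\mu_0(R\ne\emptyset)<\delta/2$.

A point $w$ has a real entry $w_l(R)$ for every $1\le l\le K$ and $R\subseteq\mathcal A$. Until step 6, gradients refer to the norm $\|w\|^2=\sum_{l\ge1}\mathbb E_l\,w_l(R)^2$. We also fix the constants $w_0(\emptyset)=2$ and $w_0(R)=0$ for $R\neq\emptyset$.

*2) A nonsmooth reward.* Fix a smooth nonincreasing $\Psi$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\Phi(t)=(\delta/64)/(1+e^{-t})$. Define

$$\beta_l(w)=\mathbb E_l\Psi(w_l(R)),\qquad \pi_l(X)=\mathbb E_l\big[\mathbf 1\{R\subseteq X\}\Phi(w_l(R))\big],$$

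with the convention $\pi_l=0$ for $l\notin[1,K]$. Note that $\beta_0<\delta/2$. Let

$$h_l^{z,j}(X)=\mathbb E_l\big[\mathbf 1\{R\subseteq X\}(1-4\Psi(w_l(R)))\big]+\sum_{k=l-2r}^{l-r}\pi_k(X)+\mathbf 1\{j\le l\le j+r\}\,\pi_{l+1}(X^z),$$

$$V_z(w)=\max_{0\le j\le K}\Big[\sum_{l=0}^j(\delta-\beta_l(w))+\sum_{l=0}^K\max\Big\{\frac34,\ \max_{X\subseteq\mathcal A}h_l^{z,j}(X)\Big\}\Big]. \tag{5}$$

The $\pi$-terms in one $h_l^{z,j}$ total at most $15\delta/64<\delta/4$. At most $r+1$ of the $\pi$-terms in (5) involve $z$. Hence

$$\text{the second sum in (5) varies by at most }\delta/4\text{ over all }(z,j). \tag{6}$$

In particular, $|V_z-V_0|\le1$. Also $\sup V_z-\inf V_z\le K+1$.

*3) Smoothing.* A *piece* of $V_z$ is obtained by choosing $j$ and, for each $l$, either the constant $3/4$ or a set $X_l$. Each piece has the form $\text{const}+\sum_l\mathbb E_l\,u_{l,R}(w_l(R))$, where $0\le u_{l,R}'\le c_1$ and $|u_{l,R}''|\le c_1$ for an absolute constant $c_1$.

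Choose an absolute $0<\eta\le1/(2c_1)$ with $\eta c_1\sup|\Psi'|\le\delta/4$. Take the Moreau envelope

$$\widetilde V_z(w)=\min_y\big\{V_z(y)+\|y-w\|^2/(2\eta)\big\}.$$

Since $V_z$ is a finite maximum of $c_1$-smooth functions, this problem is strongly convex. We use the following standard facts [23]:

- The minimizer $y=y(z,w)$ is characterized by the condition that $(w-y)/\eta$ is a convex combination of the gradients at $y$ of the pieces maximal at $y$. We call these pieces *active*.
- The gradient $\nabla\widetilde V_z(w)=(w-y)/\eta$ is $(3/\eta)$-Lipschitz.

All entries of this gradient therefore lie in $[0,c_1]$. Entrywise,

$$w-1\le y\le w,\qquad \Psi(w)\le\Psi(y)\le\Psi(w)+\delta/4. \tag{7}$$

A set $X_l$ chosen by an active piece has $h_l^{z,j}(X_l)\ge3/4$ at $y$, and hence

$$\mu_l(R\subseteq X_l)\ge1/2. \tag{8}$$

*4) What a query reveals.* For $Y\subseteq\mathcal A$, call $w$ *$Y$-limited* if $w_l(R)\le1$ whenever $R\not\subseteq Y$.

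Define $V_z^Y$ by allowing only $X\subseteq Y$ in (5), and by replacing $\Psi(w_l(R))$ with $1$ in $\beta_l$ whenever $R\not\subseteq Y$. Then $V_z^Y\le V_z$. Both $V_z^Y$ and its envelope $\widetilde V_z^Y$ depend only on entries with $R\subseteq Y^z$.

**Claim 1.** *At a $Y$-limited point, $\widetilde V_z$ and $\widetilde V_z^Y$ have the same value and gradient.*

By (7), $y$ is also $Y$-limited. Suppose an active piece has $e\in X_l\setminus Y$. Then $\Psi(y_l(R))=1$ for every $R\ni e$. By (8), deleting $e$ from $X_l$ raises the first term of $h_l^{z,j}$ by

$$3\nu_l(e)\mu_l(R\subseteq X_l)\ge\tfrac32\nu_l(e).$$

The set $X_l^z$ loses at most $e$ and its successor, each of $\nu_{l+1}$-weight at most $2\nu_l(e)$. So the $\pi$-terms fall by at most $(\delta/64)(r+5)\nu_l(e)<\nu_l(e)$. This contradicts maximality.

Every active piece thus uses only subsets of $Y$. Since $\Psi'=0$ on $(-\infty,1]$, it has the same value and gradient at $y$ as the corresponding piece of $V_z^Y$. That piece is maximal because $V_z^Y\le V_z$. Hence $y$ also satisfies the optimality condition for $\widetilde V_z^Y(w)$, which proves the claim.

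*5) A missing link leaves a large gradient.*

**Claim 2.** *If $\beta_K(w)\ge1/2$, there are $l\in[1,K]$ and a collection $\mathcal B$ with $\mu_l(\mathcal B)\ge\delta/4$ such that, for each $R\in\mathcal B$, we have $w_l(R)<2$ and*

$$[\nabla\widetilde V_z(w)]_l(R)\ge\Phi'(y_l(R))\quad\text{for at least }|Z|/16\text{ users }z\in Z. \tag{9}$$

First consider any level $k$ with $\beta_k(w)\le2\delta$. Let

$$D_k=\{e:\ \mathbb E_k[\Psi(w_k(R))\mid e\in R]\ge1/16\}.$$

Bessel's inequality for the standardized indicators $\mathbf 1\{e\in R\}$ gives

$$\sum_e\nu_k(e)\big(\mathbb E_k[\Psi(w_k(R))\mid e\in R]-\beta_k(w)\big)^2\le\mathbb E_k\Psi(w_k(R))^2\le2\delta.$$

For $e\in D_k$, the difference being squared is at least $1/32$. Therefore

$$\nu_k(D_k):=\sum_{e\in D_k}\nu_k(e)\le2^{11}\delta<1/2. \tag{10}$$

In particular, the cap $1/2$ in the definition of $\nu_k$ is not reached on $D_k$.

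For every user, every active piece chooses a set at level $k$, and

$$X_k\supseteq\mathcal A\setminus D_k. \tag{11}$$

Indeed, (7) gives $h_k^{z,j}(\mathcal A)\ge1-9\delta>3/4$ at $y$, so a set is chosen. If $e\notin X_k\cup D_k$, adding $e$ lowers no $\pi$-term. By (7) and (8), it raises the first term by at least $\nu_k(e)[\frac12-4(\frac1{16}+\frac\delta4)]>0$, a contradiction.

Now let $k^*$ be the largest level with $\beta_{k^*}(w)\le2\delta$. Then $0\le k^*<K$.

*Case 1: some $l\le k^*-r$ has $\beta_l(w)\ge\delta/2$.* Take the largest such $l$, which is at least $1$. Put $k=l+r$ if $l+r\le k^*-r$, and $k=k^*$ otherwise. In both cases $\beta_k(w)\le2\delta$ and $r\le k-l\le2r$. By (10),

$$\mu_l(R\cap D_k\neq\emptyset)\le2^{-r}\nu_k(D_k)\le\delta/4.$$

Let $\mathcal B=\{R:w_l(R)<2,\ R\cap D_k=\emptyset\}$. Since $\mu_l(w_l(R)<2)\ge\beta_l(w)$, we have $\mu_l(\mathcal B)\ge\delta/4$. Every active piece contains the term $\pi_l(X_k)$, and (11) gives $R\subseteq X_k$ on $\mathcal B$. All other terms have nonnegative derivatives, so (9) holds for all users.

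*Case 2: there is no such $l$.* Let $j$ be the index of an active piece of any user. If $j\ge1$, comparison with $j-1$, using (6), gives $\beta_j(w)\le\beta_j(y)\le5\delta/4$. Thus $j\le k^*<K$. Comparison with $j+1$ gives $\beta_{j+1}(y)\ge3\delta/4$, so $\beta_{j+1}(w)\ge\delta/2$ by (7). The case assumption then forces $j+1>k^*-r$.

Hence $j\le k^*\le j+r$. With $l=k^*+1$, every active piece therefore contains $\pi_l(X_{k^*}^z)$.

Let $\mathcal B$ consist of the sets $R$ with $w_l(R)<2$ that contain at most one link of $D_{k^*}$ and no successor of a link of $D_{k^*}$. Since $\beta_l(w)>2\delta$, (10) gives

$$\mu_l(\mathcal B)\ge2\delta-\tfrac12(2^{12}\delta)^2-2^{-31}\cdot2^{11}\delta\ge\delta/4.$$

If $R\in\mathcal B$ avoids $D_{k^*}$, then $R\subseteq X_{k^*}$ for all users. Otherwise $R\cap D_{k^*}=\{e\}$, and the predecessor of $e$, if any, is outside $D_{k^*}$. By (11), $R\subseteq X_{k^*}^z$ for every owner $z$ of $e$. This proves (9) and the claim.

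*6) Hiding the coordinates.* Take a large integer $B$ and independent uniform labels $\sigma(l,R)\in[B]$. Let $x$ range over the Euclidean space with coordinates $x_{l,R,i}$, $i\in[B]$. Define

$$(Ux)_l(R)=x_{l,R,\sigma(l,R)}/\sqrt{\mu_l(R)},$$

so that $UU^*=I$. Put

$$\alpha=\Phi'(2)/48,\qquad c_2=1+2\sup|\Psi'|,\qquad \varrho=(1+c_1c_2\sqrt K)/\alpha.$$

The map $\rho(x)=\Psi(\|x\|/\varrho)\,x$ is the identity on $\|x\|\le\varrho$ and satisfies $\|\rho(x)\|\le2\varrho$. Its Jacobian has norm at most $c_2$ and is $O(1/\varrho)$-Lipschitz. Define

$$g_z(x)=-\widetilde V_z(U\rho(x))+\tfrac\alpha2\|x\|^2.$$

Since $\|\nabla\widetilde V_z\|\le c_1\sqrt K\lesssim\varrho$, each $g_z$ is $O(1)$-smooth. The difference $g_z-g_0$ is $O(1)$-smooth and bounded by $1$ in absolute value, so its gradient is $O(1)$. Finally, $\bar g(0)-\inf\bar g\le K+1$. This proves (a).

We next show that

$$\beta_K(U\rho(x))\ge1/2\quad\Longrightarrow\quad\|\nabla\bar g(x)\|\ge\gamma:=\alpha\sqrt\delta/2. \tag{12}$$

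If $\|x\|\ge\varrho$, then $\|\nabla\bar g(x)\|\ge\alpha\varrho-c_1c_2\sqrt K=1$. Otherwise put $w=Ux$, so that

$$U\nabla\bar g(x)=\alpha w-|Z|^{-1}\sum_{z\in Z}\nabla\widetilde V_z(w).$$

Consider its entry at $(l,R)$, for $R$ in the collection $\mathcal B$ of Claim 2. If $w_l(R)<-1$, the entry is at most $-\alpha$. Otherwise $y_l(R)\in[-2,2]$ for every user, and (9) bounds the entry by $2\alpha-\Phi'(2)/16=-\alpha$. This proves (12).

To prove (b), fix the trajectories and treat the output as a final query following all others. Let $Y(q)$ be the set of links $(\omega,i)$ such that the first $i$ sets of $\omega$ are completed by queries preceding $q$. If $q'\prec q$ is made by $z$, then $Y(q')^z\subseteq Y(q)$.

Consider a modified run that answers each query $q$ using the envelopes $\widetilde V^{Y(q)}$ in place of $\widetilde V$. By induction, the point $x$ queried at $q$ depends only on the algorithm's randomness and on labels $\sigma(l,R)$ with $R\subseteq Y(q)$.

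Let $\mu_{\min}=\min_{l,R}\mu_l(R)>0$. At most $4\varrho^2/\mu_{\min}$ coordinates of $\rho(x)$ exceed $\sqrt{\mu_{\min}}$. So, for $R\not\subseteq Y(q)$,

$$\Pr\big[(U\rho(x))_l(R)>1\big]\le4\varrho^2/(B\mu_{\min}).$$

Choose $B$ large enough for a union bound over all $(q,l,R)$. Then, with probability at least $0.95$, every $U\rho(x)$ is $Y(q)$-limited. On this event, Claim 1 shows that the modified and true runs coincide.

Some relay is not completed, so some link $e$ lies outside $Y(q)$ at the output. Then $\beta_K(U\rho(x))\ge\mu_K(e\in R)=1/2$, and (12) proves (b). ∎

## Appendix B: Proof of Lemma 2

Let $Q=N/s$ and choose $\lfloor Q\rfloor$ disjoint groups of $s$ users. Give group $i$ an independent instance $g^i$ from Lemma 1, acting on its own block $w^i$ of variables. Put

$$a=\frac{12\ell\varepsilon}{\gamma L},\qquad b=\frac{4a\varepsilon\sqrt Q}{\gamma}.$$

For $z$ in group $i$, let

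$$F_z(w)=\frac bQ\sum_kg_0^k(w^k/a)+b\,(g_z^i-g_0^i)(w^i/a).$$

Users in no group receive only the first term. Then $f(w)=(b/Q)\sum_i\bar g^i(w^i/a)$.

Each block enters the second term for a fraction $1/Q$ of the users. The mean-square smoothness constant is therefore at most

$$\frac b{a^2}\Big(\frac\ell Q+\frac{2\ell}{\sqrt Q}\Big)\le L.$$

Moreover, $\|\nabla F_z-\nabla f\|\le2\ell b/a=c_*\varepsilon\sqrt Q\le\zeta$. The gap is at most $b\ell(n+\log_2W)$.

Run any algorithm for $C^*$ cloud intervals. Condition on the other groups' functions and apply Lemma 1(b). This shows that each group has $\|\nabla\bar g^i(\hat w^i/a)\|\ge\gamma$ with probability at least $0.9$. By Markov's inequality, this holds for at least half of the groups with probability at least $0.8$. On that event,

$$\|\nabla f(\hat w)\|\ge\frac b{aQ}\,\gamma\sqrt{Q/4}=2\varepsilon.$$

Some fixed choice of labels therefore defeats the algorithm with probability at least $0.8$. By the definition of $C^*$, we must have $b\ell(n+\log_2W)>\Delta$. Substituting $b$ gives the lemma. ∎

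## Appendix C: Proof of Lemma 3

We use the forward–backward martingale decomposition of Lyons and Zheng, as in [21]. Drop the user index. Put $u=P\psi-\psi$ and $D_t=\psi(m^t)-\psi(m^{t-1})$, and define

$$A_t=\sum_{k=1}^t\big(D_k-u(m^{k-1})\big),\qquad B_t=\sum_{k=1}^t\big(-D_k-u(m^k)\big).$$

Then

$$2\big(\psi(m^t)-\psi(m^0)\big)=A_t-B_t+u(m^0)-u(m^t).$$

The process $A_t$ is a martingale. By reversibility, so is $B_T-B_{T-t}$. Their increments, and each $u(m^t)$, have second moment at most $\phi$.

Take maxima of absolute values over $1\le t\le T$. By Doob's inequality for the first two terms, the four terms have $L^2$ norms at most $2$, $3$, $1$, and $1$ times $\sqrt{T\phi}$. Hence

$$\Pr\Big[\max_{t\le T}|\psi(m^t)-\psi(m^0)|\ge1\Big]\le(7/2)^2T\phi\le13T\phi.$$

Each of the events $\psi(m^0)=\pm1$ has probability at least $1/4$, and the lemma follows. ∎

## Appendix D: Proof of Lemma 4

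Let $e$ be the indicator vector of cell 1 and $A=P-p\,ee^{\mathsf T}$. This matrix is symmetric and entrywise nonnegative, and $(I-A)\mathbf 1=pe$. A user starting in cell $m$ has no participation at server 1 during $k$ edge intervals with probability $(A^k\mathbf 1)_m$.

By telescoping, the expected time until a participation, starting from cell 1, is

$$\sum_{k\ge0}e^{\mathsf T}A^k\mathbf 1=\frac1p\sum_{k\ge0}\mathbf 1^{\mathsf T}(I-A)A^k\mathbf 1\le\frac Mp.$$

From any cell, it is at most $t_{\rm hit}+M/p=1/\lambda$. Thus all row sums of $\sum_kA^k$ are at most $1/\lambda$. By the Perron–Frobenius theorem, the spectral radius $\vartheta$ of $A$ is at most $1-\lambda$.

Condition on a user's record of participations at server 1 before a frame. The probability of no participation during the frame is $u_{k+3}/u_k$, where:

- $u_k=p^{-1}\mathbf 1^{\mathsf T}(I-A)A^k\mathbf 1$, if its last participation ended $k$ intervals ago;
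- $u_k=M^{-1}\mathbf 1^{\mathsf T}A^k\mathbf 1$, if it has not participated in the $k$ intervals since training began.

In both cases $u_k$ is nonincreasing. By the spectral theorem, $u_k=\sum_ic_i\vartheta_i^k$ with $c_i\ge0$ and $|\vartheta_i|\le\vartheta$. If $k'$ is the even member of $\{k,k+1\}$, then

$$u_{k+3}\le u_{k'+2}\le\vartheta^2u_{k'}\le(1-\lambda)u_k.$$

So the conditional probability $\xi$ of participating during the frame is at least $\lambda$, and the server can compute it. If the user participates, the server marks it with probability $\lambda/\xi$, using a fresh coin.

Given the user's earlier participations and marks, a mark now has probability exactly $\lambda$. Its marks are therefore independent over frames. Different users have independent trajectories and coins. ∎

## Appendix E: Proof of Lemma 5

We follow the standard analysis of this estimator [15], [19]. Write $d_k=w_{k+1}-w_k$. Since $f$ is $L$-smooth,

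$$f(w_{k+1})\le f(w_k)-\frac{\|\nabla f(w_k)\|^2}{4L}-\frac L2\|d_k\|^2+\frac{\|v_k-\nabla f(w_k)\|^2}{4L}. \tag{13}$$

Condition on all earlier marks. By Lemma 4, the increment in (2) is unbiased, with variance at most $L^2\|d_{k-1}\|^2/(N\lambda h)\le L^2\|d_{k-1}\|^2/G$. Summing over an epoch whose anchor has mean-square error $a$ gives

$$\sum_k\mathbb E\|v_k-\nabla f(w_k)\|^2\le Ga+L^2\sum_k\mathbb E\|d_k\|^2.$$

Let $T\ge32\kappa$ be the number of steps and $\Sigma=\sum_{k<T}\mathbb E\|\nabla f(w_k)\|^2$. Then (13) yields

$$\Sigma\le4L\Delta+G\sum_{\rm epochs}a.$$

Exact anchors give $\Sigma/T\le\varepsilon^2/8$. A sampled anchor at $w_k$ has $a\le(\zeta^2+\mathbb E\|\nabla f(w_k)\|^2)/G^2$. In that case,

$$\Sigma\le4L\Delta+T\zeta^2/G^2+\Sigma/G,$$

so $\Sigma/T\le\varepsilon^2/4$. Markov's inequality, applied to a uniform choice among $w_0,\dots,w_{T-1}$, completes the proof. ∎

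## Appendix F: Proof of Theorem 1

*1) Lower bound.* Write $C=C^*$ and take $c_0\ge c_*$. Let $s$ be any integer with

$$\max\{\Lambda,\ c_*^2N\varepsilon^2/\zeta^2\}\le s\le N.$$

We apply Lemma 2 to two kinds of relay families.

First take a single relay that alternates between two disjoint halves of $Z$. Consecutive queries in a completion belong to different users, and hence to different edge intervals. With $s=N$ and $n=C\tau_{\mathrm c}+1$, the relay cannot be completed. Therefore

$$\kappa\lesssim C\tau_{\mathrm c}. \tag{14}$$

For general $s$, the group participates $spC\tau_{\mathrm c}$ times in expectation. By Markov's inequality, the relay of length $n=\lfloor20spC\tau_{\mathrm c}\rfloor+1$ is not completed with probability at least $0.95$. Therefore

$$\kappa\lesssim\sqrt{N/s}\,(1+spC\tau_{\mathrm c}). \tag{15}$$

The second family will give

$$\kappa\lesssim\sqrt{N/s}\,(C+s+s\phi C\tau_{\mathrm c}). \tag{16}$$

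If $\phi>1/208$, this follows from (14). Otherwise, cut the training run into *windows* of $\lfloor1/(208\phi)\rfloor$ edge intervals, the last possibly shorter. Their number $E$ is at most $1+416\phi C\tau_{\mathrm c}$. If $E>\kappa$, then (16) is immediate, so assume $E\le\kappa$.

Cut the windows further at every cloud aggregation. Number the resulting *segments* $1,\dots,n-1$, so that $n\le C+E+1$. Assign index $i<n$ to the window containing segment $i$, and assign $n$ to the last window.

For each window $k$, choose two subsets $O_k^+,O_k^-\subseteq Z$ of size at least $s/16$. These choices define a relay: an index assigned to window $k$ uses $O_k^+$ if it is odd and $O_k^-$ if it is even. Let $\Omega$ contain all such relays. This family is deterministic, and $\log_2|\Omega|\le2sE$.

Given the trajectories, take $O_k^\pm$ to be the users of $Z$ with $\pm\psi>0$ throughout window $k$ and the preceding window, if there is one. By Lemma 3 and stationarity, each user belongs to each of these sets with probability at least $1/8$, independently over users. By Chernoff's bound, all $2E$ sets have size at least $s/16$, except with probability

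$$2Ee^{-s/64}\le2\kappa e^{-\Lambda/64}\le0.05.$$

In that case they define a relay in $\Omega$.

During segment $i$, the users of the $i$-th and $(i+1)$-th sets of this relay occupy cells with opposite signs of $\psi$. No cloud aggregation occurs inside a segment. Hence queries $q_i\prec q_{i+1}$ by these users cannot both lie in segment $i$. By induction, $q_i$ lies in segment $i$ or later. There are only $n-1$ segments, so the relay is not completed. Lemma 2 gives (16).

Together, (15) and (16) give

$$\kappa\lesssim C\sqrt{N/s}+\sqrt{Ns}+CH_+\sqrt{s/N}.$$

The middle term is at most $N\le\kappa/c_0$ and is absorbed when $c_0$ is large. The choice $s=N$ proves Remark 2. The choice

$$s=\Big\lceil\max\Big\{\frac N{1+H_+},\ \Lambda,\ \frac{c_*^2N\varepsilon^2}{\zeta^2}\Big\}\Big\rceil\le N$$

gives

$$\kappa\lesssim C\Big(1+\sqrt{H_+}+H_+\big(\varepsilon/\zeta+\sqrt{\Lambda/N}\big)\Big).$$

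With (14) and $C\ge1$, this is the lower bound in (3).

*2) Upper bound.* We implement Lemma 5 in two ways. Recall that $H_-=N\lambda\tau_{\mathrm c}$.

*Anchors from the cloud.* Take

$$G=\max\big\{1,\ \lfloor\min\{\tau_{\mathrm c},\sqrt{H_-}\}/8\rfloor\big\}.$$

Each epoch uses two cloud intervals. In the first, all servers collect gradients at the current model. A given user is never heard with probability $(1-p)^{\tau_{\mathrm c}}\le e^{-\Lambda}$. If all users are heard, the cloud obtains an exact anchor.

In the second interval, server 1 runs the epoch. It needs no frames if $G=1$, and otherwise at most $G+G^2/(N\lambda)\le\tau_{\mathrm c}/4$ frames. These fit because $\tau_{\mathrm c}\ge\Lambda\ge16$. The number of cloud intervals is

$$2\lceil32\kappa/G\rceil\lesssim1+\frac{\kappa}{\min\{\tau_{\mathrm c},1+\sqrt{H_-}\}}. \tag{17}$$

*Anchors from the edge.* Take

$$G=\min\{\lceil4\zeta/\varepsilon\rceil,\ \lceil\sqrt{N\Lambda}\rceil\}\le N\le\kappa.$$

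Server 1 works alone and spends $hG$ frames on each anchor. If $G\ge4\zeta/\varepsilon$, it uses sampled anchors. Otherwise, a given user is unmarked in these frames with probability at most $e^{-\lambda hG}\le e^{-G^2/N}\le e^{-\Lambda}$. If all users are marked, the server obtains an exact anchor.

Each epoch uses at most $6hG$ edge intervals. The number of cloud intervals is thus

$$\lesssim1+\frac{\kappa h}{\tau_{\mathrm c}}\lesssim1+\frac\kappa{\tau_{\mathrm c}}+\frac{\kappa}{H_-\big(\varepsilon/\zeta+1/\sqrt{N\Lambda}\big)}. \tag{18}$$

Whenever exact anchors are used, compare the algorithm with the ideal run in which they are always available. Lemma 5 applies to the ideal run. The two runs differ with probability at most $33\kappa Ne^{-\Lambda}\le1/4$. Each implementation therefore succeeds with probability at least $1/2$. The better of (17) and (18) is the upper bound in (3). ∎

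## References

[1] W. Dong, H. H. Yang, C. Feng, and C. Sun, "Hierarchical federated learning: The interplay of user mobility and data heterogeneity," manuscript.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] L. Liu, J. Zhang, S. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," in *Proc. IEEE ICC*, 2020.

[4] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[5] C. Feng, H. H. Yang, D. Hu, Z. Zhao, T. Q. S. Quek, and G. Min, "Mobility-aware cluster federated learning in hierarchical wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 10, 2022.

[6] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, and Z. Niu, "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656, 2024.

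[7] Y. Peng et al., "How to tame mobility in federated learning over mobile networks?" *IEEE Trans. Wireless Commun.*, vol. 22, no. 12, 2023.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[9] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[10] O. Shamir, "Without-replacement sampling for stochastic gradient methods: Convergence results and application to distributed optimization," arXiv:1603.00570, 2016.

[11] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *Proc. NeurIPS*, 2022.

[12] M. Even, "Stochastic gradient descent under Markovian sampling schemes," in *Proc. ICML*, 2023.

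[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[14] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[15] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. NeurIPS*, 2018.

[16] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," in *Proc. NeurIPS*, 2018.

[17] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[18] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *Proc. ICML*, 2017.

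[19] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021.

[20] P. A. W. Lewis and G. S. Shedler, "Simulation of nonhomogeneous Poisson processes by thinning," *Naval Res. Logist. Quart.*, vol. 26, 1979.

[21] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.

[22] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[23] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.
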